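# Do More Negative Samples Help in Contrastive Learning? At Low Temperature They Do, Because of Collisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Awasthi, Dikkala and Kamath (2022) proved that, for equally likely and non-overlapping latent classes, the minimizer of the population contrastive loss does not depend on the number $k$ of negative samples. They conjectured that for every class prior its supervised loss is non-increasing in $k$. We prove this conjecture for the logistic (InfoNCE) loss at low temperature. Every non-uniform prior has a temperature below which each additional negative strictly lowers the supervised loss, for all $k$ at once. In an explicit range of temperatures, we also show that extra negatives can raise the loss of the mean classifier by at most an absolute constant factor. For the best linear classifier the factor is at most logarithmic in the imbalance. The benefit comes from class collisions, which are usually blamed for the harm. If collisions are removed, the benefit vanishes to leading order. If moreover some class has more than twice the average probability, many negatives are worse than one by a factor exponential in the inverse temperature.

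## 1 Introduction

Noise contrastive estimation (NCE) learns a representation by asking it to distinguish a positive partner of an input from $k$ independent negative samples. Without labels, some negatives fall in the latent class of the input. Saunshi et al. (2019) and Ash et al. (2022) derived guarantees that deteriorate as these *collisions* become frequent. This suggested a collision-coverage trade-off in the choice of $k$, and methods such as debiasing (Chuang et al., 2020) aim to undo the effect of collisions.

Awasthi et al. (2022) pointed out that a deteriorating upper bound says little about the representation that actually minimizes the loss. For a uniform class prior, they showed that this representation is a regular simplex for every $k$. In that case symmetry determines the answer and $k$ plays no role. For other priors the optimum moves with $k$, and they conjectured that its downstream loss never increases. We therefore ask:

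> *When classes are imbalanced, does each extra negative improve the NCE optimal representation, and what part do collisions play?*

**Our Contributions.** We work with the logistic loss at inverse temperature $\beta$, with $C$ classes and an arbitrary prior $\rho$.

- In Section 3.1 we show that the optimum has a product form for every $k$, provided $\beta\ge\log(1/\rho_{\min})+4$ (Theorem 3.2).
- In Section 3.2 we prove the conjecture for every prior and all $\beta\ge\beta_0(\rho)$. The threshold does not depend on $k$, and the decrease is strict unless $\rho$ is uniform (Theorem 3.3).
- In Section 3.3 we bound the possible harm from extra negatives on the whole range $\beta\ge\log(1/\rho_{\min})+4$. For the mean classifier the bound is independent of $C$, $\rho$, $\beta$ and $k$ (Theorem 3.4).
- In Section 4 we show that the conclusions reverse when collisions are removed (Theorem 4.1).

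We do not prove the conjecture at all temperatures. Section 5 states what remains.

## 2 Contrastive Learning with Imbalanced Latent Classes

There are $C\ge3$ classes with probabilities $\rho_1\ge\dots\ge\rho_C=\rho_{\min}>0$. Their input distributions $\mathcal D_c$ have disjoint supports. A representation is any measurable map $f$ into the unit sphere of $\mathbb R^d$, where $d\ge C-1$.

**NCE objective.** Draw $c,c_1,\dots,c_k$ independently from $\rho$. Then draw $x,x^+\sim\mathcal D_c$ and $x_i^-\sim\mathcal D_{c_i}$ independently. Let $f_k$ minimize

$$\mathcal L^{(k)}_{\rm NCE}(f)=\mathbb E\log\Big(1+\sum_{i=1}^k e^{\beta f(x)^\top(f(x_i^-)-f(x^+))}\Big).$$

In the *collision-free* objective, each $c_i$ is instead drawn from $\rho$ conditioned on $c_i\ne c$. We denote its minimizer by $\tilde f_k$.

**Downstream task.** The supervised loss is

$$\mathcal L_{\rm sup}(f)=\min_{\|w_1\|,\dots,\|w_C\|\le1}\ \mathbb E_{c\sim\rho,\,x\sim\mathcal D_c}\log\Big(1+\sum_{j\ne c}e^{\beta f(x)^\top(w_j-w_c)}\Big).$$

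Choosing $w_c=\mathbb E_{x\sim\mathcal D_c}f(x)$ gives the loss $\mathcal L_{\rm mean}(f)\ge\mathcal L_{\rm sup}(f)$ of the *mean classifier* of Saunshi et al. (2019).

**Conjecture 2.1** (Awasthi et al., 2022). *For every $\rho$, $\mathcal L_{\rm sup}(f_k)$ is non-increasing in $k$.*

A correlation matrix is a positive semidefinite matrix $Z$ with unit diagonal. For such $Z$ we always write

$$K_{cj}=e^{-\beta(1-Z_{cj})}.$$

We use the following known reduction.

**Fact 2.2** (Awasthi et al., 2022; Nguyen et al., 2026). *For either sampling scheme, every minimizer is almost surely equal to a single vector $u_c$ on each class $c$. The Gram matrix $Z_{cj}=u_c^\top u_j$ is the unique minimizer, over correlation matrices, of the strictly convex function*

$$F_k(Z)=\mathbb E\log\Big(1+\sum_{i=1}^kK_{cc_i}\Big).$$

### 2.1 Related Work

Nozawa and Sato (2021) and Bao et al. (2022) compare the contrastive and supervised losses of an arbitrary representation, with bounds that remain useful for large $k$. Such bounds do not order the minimizers for different $k$.

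The closest work on imbalanced optima is that of Nguyen et al. (2026). They establish the convex program for both sampling schemes and describe its symmetries. They also prove minority collapse, a phenomenon identified by Fang et al. (2021), when one class is sufficiently dominant. Behnia and Thrampoulidis (2024) and Vock et al. (2026) study the effect of imbalance on supervised contrastive geometry.

Wang et al. (2026) show that the supervised loss induced by InfoNCE approximates the balanced softmax loss. They observe empirically that larger $k$ usually helps on highly skewed data. The idea that InfoNCE rebalances classes thus predates this paper. Our contribution is to prove how the downstream loss of the exact optimum changes with $k$.

The proofs use several classical tools: semidefinite optimality conditions, conditionally positive kernels in the sense of Schoenberg, Chebyshev's sum inequality, and the maximum principle for the Brownian covariance kernel.

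## 3 Structural Results

### 3.1 A product form for the optimum

Regard $F_k$ as a function of the entries $Z_{cj}=Z_{jc}$ with $c<j$. Its partial derivatives are $\beta W_{cj}K_{cj}$, where

$$W_{cj}=\rho_c\rho_j(h_{cj}+h_{jc}),\qquad h_{cj}=k\,\mathbb E\frac1{1+K_{cj}+\sum_{i=1}^{k-1}K_{cc_i}}.\tag{1}$$

Define

$$q_c=1-(1-\rho_c)^k,\qquad a_c=\frac{q_c}{\rho_c}=\sum_{i=0}^{k-1}(1-\rho_c)^i,\qquad \overline W_{cj}=\rho_c\rho_j(a_c+a_j).$$

Here $q_c$ is the probability that an anchor of class $c$ meets a collision. In the index $c$, the sequence $q_c$ is non-increasing and $a_c$ is non-decreasing.

**Assumption 3.1** (Resolvable Classes). $\beta\ge\log(1/\rho_{\min})+4$. Equivalently, $\theta:=e^{-\beta}/\rho_{\min}\le e^{-4}$.

**Theorem 3.2.** *Under Assumption 3.1, for every $k$ there are $\Gamma>0$ and a probability vector $v$ with entries in $(0,\frac12]$ such that the Gram matrix of $f_k$ satisfies*

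$$Zv=0,\qquad W_{cj}K_{cj}=\Gamma v_cv_j\quad(c\ne j).$$

*Moreover,*

$$(1-6\theta)a_c\le h_{cj}\le a_c,\qquad \sum_{j\ne c}K_{cj}\le3\theta,\qquad \Gamma v_c\le4\theta\rho_cq_C .$$

*Proof Sketch.* The dual matrix of the semidefinite constraint has positive entries, so it can be normalized to a joint distribution on pairs of classes. Complementary slackness says that its symmetrized KL divergence from the product of its marginals, plus a nonnegative term, is zero. Hence it is a product distribution. The details are in Appendix A.

The weights $W\approx\overline W$ show what collisions do. The contribution $a_c$ of an anchor grows like $k$ until collisions begin, at $k\approx1/\rho_c$, and then saturates. Frequent classes saturate first, so extra negatives shift weight towards rare classes.

### 3.2 Every negative helps at low temperature

**Theorem 3.3.** *For every non-uniform $\rho$ there is $\beta_0(\rho)$ such that, for all $\beta\ge\beta_0(\rho)$,*

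$$\mathcal L_{\rm sup}(f_{k+1})<\mathcal L_{\rm sup}(f_k)\qquad\text{for every }k\ge1.$$

*Moreover, as $\beta\to\infty$, uniformly in $k$,*

$$e^{\frac{\beta C}{C-1}}\mathcal L_{\rm sup}(f_k)\ \longrightarrow\ G(a):=(C-1)\Big(\prod_{c<j}\overline W_{cj}\Big)^{1/\binom C2}\sum_{j}\prod_{c\ne j}\Big(\frac{\rho_c}{\overline W_{cj}}\Big)^{\frac1{C-1}}.\tag{2}$$

Together with the uniform case of Awasthi et al., this proves Conjecture 2.1 for every prior at all sufficiently low temperatures.

The gain can be large. Suppose one class has probability $\varepsilon\le1/C$ and the others are equally likely. Then (2) is of order $(k\varepsilon)^{-(1-2/C)}$ for $1\le k\le1/\varepsilon$, with constants depending only on $C$.

*Proof Sketch.* The optimum is a perturbation of size $1/\beta$ of the regular simplex. This changes the logits by a constant, and solving for the best classifier gives (2). An inequality for monotone sequences (Lemma B.3) shows that (2) decreases in $k$.

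This settles each fixed $k$. For large $k$, however, the increments of (2) are exponentially small and finite-temperature corrections dominate them. We compute those corrections and show that they have the same sign. The details are in Appendix B.

### 3.3 A uniform bound on the harm

**Theorem 3.4.** *There is an absolute constant $A$ such that, under Assumption 3.1, for all $k\le k'$,*

$$\mathcal L_{\rm mean}(f_{k'})\le A\,\mathcal L_{\rm mean}(f_k),\qquad 
\mathcal L_{\rm sup}(f_{k'})\le A\Big(1+\log\frac{\rho_1}{\rho_C}\Big)\mathcal L_{\rm sup}(f_k).$$

Here the optimum can be far from a regular simplex, and both $C$ and $\rho_1/\rho_C$ can be exponential in $\beta$.

*Proof Sketch.* Both losses are controlled by $\sum_c\Gamma v_c/q_c$. We replace the NCE weights by simpler ones that agree with them within a factor of two. A maximum principle shows that this changes each $\Gamma v_c$ by a bounded factor. In the simpler problem, the term of class $c$ is exactly non-increasing until $k$ reaches $1/\rho_c$. The details are in Appendix C.

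## 4 Removing Collisions

**Theorem 4.1.** *The collision-free optima have the following properties.*

1. *For fixed $\rho$ and $k$, the quantity $e^{\beta C/(C-1)}\mathcal L_{\rm sup}(\tilde f_k)$ has a positive limit as $\beta\to\infty$. The limit does not depend on $k$.*
2. *If $\rho_1>2/C$, there is $\gamma>0$ such that for all sufficiently large $\beta$ and all $k\ge e^{2\beta}$,*
$$\mathcal L_{\rm sup}(\tilde f_k)\ge e^{\gamma\beta}\,\mathcal L_{\rm sup}(\tilde f_1).$$
3. *If $\rho_1=0.9$ and the other classes are equally likely, then for every $\beta>0$ and $k\ge e^{2\beta}$, the representation $\tilde f_k$ maps those $C-1$ classes to a single point. In particular, $\mathcal L_{\rm sup}(\tilde f_k)\ge0.1\log(C-1)$.*

*Proof Sketch.* Without collisions and with $k$ fixed, all weights are asymptotically proportional to $k$, so $k$ cancels. For $k\ge e^{2\beta}$, the objective instead rewards the $\rho$-average of the class margins. This favors frequent classes at the expense of rare ones. The details are in Appendix D.

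## 5 Comparison with Earlier Accounts

**The collision-coverage trade-off.** In the bounds of Saunshi et al. and Ash et al., collisions are the price of a large $k$. Awasthi et al. showed that the balanced optimum does not pay this price. Theorems 3.3 and 4.1 show more for imbalanced classes at low temperature. Collisions supply the leading-order benefit of extra negatives, and they prevent an exponential harm. This concerns population optima over unrestricted encoders. It does not contradict gains from debiasing with restricted encoders or finite data.

**What is not proved.** The threshold $\beta_0(\rho)$ is not explicit, and our results do not exclude non-monotonicity when $\beta<\beta_0(\rho)$. The proof of Theorem 3.4 gives the unoptimized value $A=4\cdot10^5$, so its content is the independence from the parameters. We do not know whether its logarithmic factor is needed. We do not treat the hinge loss or overlapping classes.

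## References

- J. Ash, S. Goel, A. Krishnamurthy, D. Misra. Investigating the role of negatives in contrastive representation learning. AISTATS 2022.
- P. Awasthi, N. Dikkala, P. Kamath. Do more negative samples necessarily hurt in contrastive learning? ICML 2022.
- H. Bao, Y. Nagano, K. Nozawa. On the surrogate gap between contrastive and supervised losses. ICML 2022.
- T. Behnia, C. Thrampoulidis. Supervised contrastive representation learning: landscape analysis with unconstrained features. arXiv:2402.18884, 2024.
- C.-Y. Chuang, J. Robinson, Y.-C. Lin, A. Torralba, S. Jegelka. Debiased contrastive learning. NeurIPS 2020.
- C. Fang, H. He, Q. Long, W. Su. Exploring deep neural networks via layer-peeled model: minority collapse in imbalanced training. PNAS, 2021.
- T. Nguyen, S. Aeron, D. R. Brown III, P. Ishwar. Optimal representations for generalized contrastive learning with imbalanced datasets. arXiv:2605.11291, 2026.
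- K. Nozawa, I. Sato. Understanding negative samples in instance discriminative self-supervised representation learning. NeurIPS 2021.
- N. Saunshi, O. Plevrakis, S. Arora, M. Khodak, H. Khandeparkar. A theoretical analysis of contrastive unsupervised representation learning. ICML 2019.
- R. Vock, E. Duchesnay, B. Dufumier. A unified geometric framework for weighted contrastive learning. arXiv:2605.13943, 2026.
- J. Wang, Q. Ma, X. Zhou, G. Hu, H. Li, X. Liu. Internal discrepancy for contrastive learning: generalization bounds and downstream behaviors. arXiv:2610.32729, 2026.

## A Proof of the Product Form

**Lemma A.1.** *Let $F$ be a differentiable convex function of $(Z_{cj})_{c<j}$. Suppose its partial derivatives at a correlation matrix $Z$ are $\beta W_{cj}K_{cj}$, with $W_{cj}>0$. Then $Z$ minimizes $F$ over correlation matrices if and only if there is $M\succeq0$ with $MZ=0$ and $M_{cj}=W_{cj}K_{cj}$ for $c\ne j$. In that case*

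$$0<M_{cc}\le\sum_{j\ne c}M_{cj}\le e^{-\beta}\sum_{j\ne c}W_{cj}.\tag{3}$$

*Proof.* The equivalence is the KKT condition, which applies because the identity matrix is strictly feasible. The diagonal of $M$ holds the multipliers of the constraints $Z_{cc}=1$.

Since $M\succeq0$ has no zero row, $M_{cc}>0$. From $MZ=0$ we get $M_{cc}=-\sum_{j\ne c}M_{cj}Z_{cj}\le\sum_{j\ne c}M_{cj}$. Finally, $e^t\le1+te^t$ gives $K_{cj}\le e^{-\beta}+\beta Z_{cj}K_{cj}$. Multiply by $W_{cj}$ and sum over $j\ne c$. The last term contributes $-\beta M_{cc}<0$. ∎

Call a symmetric matrix $B$ *conditionally positive* if $y^\top By\ge0$ whenever $\sum_cy_c=0$.

**Lemma A.2.** *Let $M$ and $Z$ be as in Lemma A.1. Suppose that for all $c,j$, including $c=j$,*

$$\beta Z_{cj}=\log M_{cj}+s_c+s_j+B_{cj},$$

*where $s$ is a vector and $B$ is conditionally positive. Then $M=\Gamma vv^\top$ and $Zv=0$, for some $\Gamma>0$ and some probability vector $v$ with entries in $(0,\frac12]$.*

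*Proof.* Put $\Gamma=\mathbf 1^\top M\mathbf 1$, $P=M/\Gamma$, $v=P\mathbf 1$ and $Y=P-vv^\top$. Then $Y\mathbf 1=0$, $Zv=0$ and $YZ=0$. Cauchy–Schwarz for the form $P$ gives $Y\succeq0$. Terms of the form $s_c+s_j$ are orthogonal to $Y$, so

$$0=\langle Y,\beta Z\rangle=\sum_{c,j}(P_{cj}-v_cv_j)\log\frac{P_{cj}}{v_cv_j}+\langle Y,B\rangle .$$

Every summand is nonnegative, and so is $\langle Y,B\rangle$. Hence $P=vv^\top$. Lastly, $v_c=-\sum_{j\ne c}v_jZ_{cj}\le1-v_c$. ∎

**Proof of Theorem 3.2.** Let $E_c=\sum_{j\ne c}\rho_jK_{cj}$. In (1), write $\sum_{i<k}K_{cc_i}=N+S$, where $N\sim{\rm Bin}(k-1,\rho_c)$ counts the collisions. Then

$$k\,\mathbb E\frac1{1+N}=a_c,\qquad k\,\mathbb E\frac S{(1+N)^2}\le\frac{2a_cE_c}{\rho_c}.\tag{4}$$

The first is a standard binomial identity. The second is trivial for $k=1$. For $k\ge2$, take $N'\sim{\rm Bin}(k-2,\rho_c)$. Its left side then equals

$$k(k-1)E_c\,\mathbb E\frac1{(1+N')^2}\le2E_c\,\mathbb E\frac{k(k-1)}{(1+N')(2+N')}=\frac{2E_c\Pr[{\rm Bin}(k,\rho_c)\ge2]}{\rho_c^2},$$

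and the probability is at most $q_c$. By Cauchy–Schwarz,

$$a_c^2\le h_{cj}\cdot k\,\mathbb E\frac{1+N+K_{cj}+S}{(1+N)^2}.$$

Combining this with (4),

$$\frac{a_c}{1+K_{cj}+2E_c/\rho_c}\le h_{cj}\le a_c.\tag{5}$$

Let $\sigma$ be the largest of all the numbers $E_c/\rho_c$ and $\sum_{j\ne c}K_{cj}$. By (3) and (5),

$$\frac{\rho_cq_C}{1+3\sigma}\Big(\frac{E_c}{\rho_c}+\sum_{j\ne c}K_{cj}\Big)\le\sum_{j\ne c}M_{cj}\le2e^{-\beta}\rho_ca_C=2\theta\rho_cq_C.\tag{6}$$

Thus $\sigma\le2\theta(1+3\sigma)$. It follows that $\sigma\le3\theta$ and $1+3\sigma\le1/(1-6\theta)$, which gives the stated bounds on $h$ and $K$.

Now set $h_c=k\,\mathbb E[1/(1+N+S)]$, so that $h_c/(1+K_{cj})\le h_{cj}\le h_c$. Define

$$\varepsilon_{cj}=\log\frac{h_c+h_j}{h_{cj}+h_{jc}}\in[0,K_{cj}]\quad(c\ne j),\qquad \varepsilon_{cc}=\log\frac{2\rho_c^2h_c}{M_{cc}}.$$

By (3) and (6), $\varepsilon_{cc}\ge\log\frac{1-6\theta}\theta>\sigma$. So the matrix $\varepsilon$ is diagonally dominant and hence positive semidefinite. For all $c,j$,

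$$\beta Z_{cj}=\log M_{cj}+\beta-\log(\rho_c\rho_j)-\log(h_c+h_j)+\varepsilon_{cj}.$$

The kernel $-\log(h_c+h_j)$ is conditionally positive, since its quadratic form on zero-sum vectors is $\int_0^\infty(\sum_cy_ce^{-th_c})^2\,dt/t$. Lemma A.2 gives the product form. Finally, $\Gamma v_c=\sum_jM_{cj}\le4\theta\rho_cq_C$ by (3) and (6). ∎

## B Proof of Monotonicity at Low Temperature

Fix $\rho$. In this appendix, implicit constants may depend on $\rho$ but not on $k$, and $\beta\to\infty$. Put $\tau=1/\beta$ and $\lambda=e^{-\beta C/(C-1)}$.

Let $Z^\circ$ be the Gram matrix of the regular simplex, whose off-diagonal entries are $-1/(C-1)$. Write $Z=Z^\circ+\tau X$, with $X$ symmetric and zero on the diagonal. Then $K_{cj}=\lambda e^{X_{cj}}$ for $c\ne j$. We write ${\rm av}$ for the average over pairs $c\ne j$. Logarithms of arrays are entrywise.

### B.1 The supervised loss near the simplex

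**Lemma B.1.** *Let $X$ range over a closed ball. There is a function $\Phi(X,\tau,\lambda)$, smooth for $(\tau,\lambda)$ near $(0,0)$, with the following properties. If $\beta$ is large and the class vectors have a singular Gram matrix $Z^\circ+\tau X$, then $\log\mathcal L_{\rm sup}=\log\lambda+\Phi(X,\tau,\lambda)$. Moreover,*

$$\Phi(X,0,0)=\log\Big((C-1)\sum_jb_j\Big),\qquad b_j=\prod_{c\ne j}(\rho_ce^{X_{cj}})^{1/(C-1)}.$$

*Proof.* Let $t=(t_{cj})_{c\ne j}$ satisfy $\sum_{c\ne j}t_{cj}=0$ for each $j$. Set

$$z_j=\frac{C-1}C\sum_{c\ne j}t_{cj}u_c,\qquad w_j=\frac{u_j+\tau z_j}{\|u_j+\tau z_j\|}.$$

All inner products of these vectors are analytic functions of $(t,X,\tau)$, and the formulas make sense for every $X$. We have $u_j^\top z_j=O(\tau)$, and $u_c^\top z_j=t_{cj}+O(\tau)$ for $c\ne j$. Hence

$$u_c^\top(w_j-w_c)=-\frac C{C-1}+\tau(X_{cj}+t_{cj})+\tau^2r_{cj}(t,X,\tau)$$

with $r_{cj}$ analytic. The classification loss divided by $\lambda$ therefore extends analytically to $\tau=\lambda=0$, where it equals $\sum_{c\ne j}\rho_ce^{X_{cj}+t_{cj}}$.

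This function of $t$ has a positive definite Hessian. By AM–GM, its minimum is $(C-1)\sum_jb_j$. The implicit function theorem and compactness continue the minimizer to a smooth family of critical points for small $(\tau,\lambda)$. Let $\Phi$ be the logarithm of the critical value.

It remains to show that this critical point is the best classifier. The span $V$ of the $u_c$ has dimension $C-1$. For small $\tau$, the vector $z_j$ ranges over a $(C-2)$-dimensional subspace of $V$ that does not contain $u_j$. So $t$ is a local coordinate system on the product of the unit spheres of $V$.

The gradient of the loss in $w_j$ is a positive combination of $-u_j$ and the vectors $u_c$ with $c\ne j$. It lies in $V$, so at a critical point it is a multiple of $w_j$. The multiple is negative, because $u_c^\top w_j<0<u_j^\top w_j$. These are the KKT conditions for the convex problem over $\|w_j\|\le1$. ∎

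### B.2 How the optimum moves

Let $X^k$ correspond to $f_k$. Write $W^k(X)$ for the weights (1), and define

$$X(a)=-\log\overline W+{\rm av}\log\overline W .$$

**Lemma B.2.** *Uniformly in $k$, the matrices $X^k$ are bounded and $X^k=X(a)+o(1)$. With $\Delta=\log W^{k+1}(X^k)-\log W^k(X^k)$,*

$$X^{k+1}-X^k=-(\Delta-{\rm av}\,\Delta)+o(\|\Delta\|).$$

*Proof.* By Theorem 3.2, the weights are bounded above and below by positive constants. The inequality $\langle M,Z^\circ-Z\rangle\ge0$ reads $\sum_{c\ne j}W_{cj}X_{cj}e^{X_{cj}}\le0$, which bounds the entries of $X$ from above. Also $\mathbf 1^\top Z\mathbf 1\ge0$ gives ${\rm av}\,X\ge0$. So $X$ is bounded.

Zero is a simple eigenvalue of $Z^\circ$, with eigenvector $\mathbf 1$. Near $Z^\circ$, the smallest eigenvalue and its eigenvector (normalized to sum to one) are analytic in the matrix. That eigenvalue vanishes at both optima. Put $Y=X^{k+1}-X^k$. Then

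$${\rm av}\,X^k=O(\tau),\qquad {\rm av}\,Y=O(\tau\|Y\|),\qquad v^k=\mathbf 1/C+O(\tau),\qquad v^{k+1}-v^k=O(\tau\|Y\|).$$

The product form says

$$X^k_{cj}+\log W^k_{cj}(X^k)={\rm const}+\log v^k_c+\log v^k_j.\tag{7}$$

Since $W^k(X^k)=(1+o(1))\overline W$, we obtain $X^k=X(a)+o(1)$.

The computation behind (4) shows that the partial derivatives of $h_{cj}$ in the off-diagonal entries of $K$ are at most $a_c+2a_c/\rho_c\le3/\rho_{\min}^2$ in absolute value. Together with (5), this makes $\log W^{k+1}$ an $O(\lambda)$-Lipschitz function of $X$ on bounded sets.

Subtracting (7) for $k$ from (7) for $k+1$ gives $Y+\Delta={\rm const}+o(\|Y\|)$. Averaging identifies the constant, so $Y=-(\Delta-{\rm av}\,\Delta)+o(\|Y\|)$. In particular $\|Y\|=O(\|\Delta\|)$, and the claim follows. ∎

Lemmas B.1 and B.2 prove (2), since $\log G(a)=\Phi(X(a),0,0)$. The derivative of $\Phi(\cdot,0,0)$ in a direction $-(\Delta-{\rm av}\,\Delta)$ is $-Q(\Delta)/(C-1)$, where

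$$Q(\Delta)=\sum_{c<j}(\xi_c+\xi_j)\Delta_{cj},\qquad \xi_j=\frac{b_j}{\sum_ib_i}-\frac1C.\tag{8}$$

At $X=X(a)$, the number $b_j$ is proportional to $\prod_{c\ne j}(\rho_j(a_c+a_j))^{-1/(C-1)}$. Suppose $\rho_ja_j$ is a non-decreasing function of $\rho_j$, as it is in every use below. If $\rho_j>\rho_{j'}$, comparing the products factor by factor gives $b_j<b_{j'}$. Equal probabilities give equal values. Hence for non-uniform $\rho$, the sequence $\xi$ is non-decreasing, non-constant, and sums to zero.

### B.3 The sign of the change

**Lemma B.3.** *Let $a,\xi,\delta\in\mathbb R^C$ be non-decreasing sequences, with $a>0$ and $\sum_c\xi_c=0$. Suppose that neither $\xi$ nor $\delta$ is constant. Then*

$$Q(\Delta[\delta])>0,\qquad\text{where }\ \Delta[\delta]_{cj}=\frac{a_c\delta_c+a_j\delta_j}{a_c+a_j}.$$

*Proof.* The expression is linear in $\delta$ and vanishes for constant $\delta$. It therefore suffices to treat $\delta_c=\mathbf 1[c>n]$ with $1\le n<C$.

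Put $m=C-n$, $S=\sum_{c>n}\xi_c>0$ and $\pi_{cj}=a_c/(a_c+a_j)$. Then

$$Q=(m-1)S+\sum_{j\le n}\sum_{c>n}\pi_{cj}(\xi_c+\xi_j).$$

For $j\le n<c$, the number $\pi_{cj}$ lies in $[\frac12,1)$ and is non-decreasing in $c$. Let $\bar\pi_j$ be its average over $c>n$. Chebyshev's sum inequality gives

$$Q\ge(m-1)S+\sum_{j\le n}\bar\pi_jy_j,\qquad y_j=S+m\xi_j.$$

We have $y_j\le2S$ and $\sum_{j\le n}y_j=(n-m)S$.

If every $y_j\ge0$, then $Q\ge(m-1)S+(n-m)S/2=(C-2)S/2>0$.

Otherwise at most $n-1$ of the $y_j$ are positive, so their sum $P$ is at most $2(n-1)S$. Use $\bar\pi_j\ge\frac12$ on the positive terms and $\bar\pi_j<1$ on the negative ones:

$$\sum_{j\le n}\bar\pi_jy_j>\frac P2-\big(P-(n-m)S\big)\ge(1-m)S.$$

Again $Q>0$. ∎

### B.4 The increment for large $k$

**Lemma B.4.** *Suppose $\beta\to\infty$ and $k\to\infty$ at arbitrary relative rates, with $X$ bounded. At the same $X$,*

$$h^{k+1}_{cj}-h^k_{cj}=(1+o(1))\Big[(1-\rho_c)^k+\frac{K_{cj}+E_c/\rho_c}{k^2\rho_c^2}\Big].$$

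*Proof.* Write $p=\rho_c$, $x=K_{cj}$ and $E=E_c$. Both $x$ and $E$ are $\Theta(\lambda)$. Let $\varphi(t)=\sum_i\rho_ie^{-tK_{ci}}$, so that

$$h^k_{cj}=k\int_0^\infty e^{-t(1+x)}\varphi(t)^{k-1}\,dt.$$

The function

$$g(t)=\frac{e^{-t(1+x)}}{-\varphi'(t)}=\frac{e^{-tx}}{p+\sum_{i\ne c}\rho_iK_{ci}e^{t(1-K_{ci})}}$$

decreases from $1/(p+E)$ to $0$. Let $\nu$ be the positive measure $-g'(t)\,dt$. Integration by parts gives $h^k_{cj}=\int(1-\varphi^k)\,d\nu$. Hence

$$h^{k+1}_{cj}-h^k_{cj}=\int\varphi^k(1-\varphi)\,d\nu.$$

Set $T=\frac12\log(1/\lambda)$. Uniformly on $[0,T]$, the density of $\nu$ is $(1+o(1))(x+Ee^t/p)/p$. In particular $\nu([0,T])=O(\sqrt\lambda)$. Also $g(T)\to1/p$ and $g(4T)\to0$.

On $[0,1]$ we have $\varphi(t)\le e^{-pt/2}$ and $1-\varphi(t)\le t$. Substitute $t=s/k$ and use dominated convergence. This interval contributes

$$(1+o(1))\frac{x+E/p}{pk^2}\int_0^\infty ps\,e^{-ps}\,ds=(1+o(1))\frac{x+E/p}{p^2k^2}.$$

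For $t\ge1$ we have $\varphi(t)\le1-p+pe^{-t}\le r$, where $r=1-p+p/e<1$. If $k>\beta^2$, then $\lambda\ge e^{-2\sqrt k}$. Both the remaining integral and $(1-p)^k$ are then $O(r^k)=o(\lambda/k^2)$, and we are done.

If $k\le\beta^2$, split the remaining integral into four parts.

- The interval $[1,\log k]$ contributes $O(r^kk\lambda)=o(\lambda/k^2)$.
- On $[\log k,T]$ we have $\varphi^k=O((1-p)^k)$, and the $\nu$-mass tends to $0$.
- On $[T,4T]$ we have $\varphi=1-p+O(\sqrt\lambda)$ and $k\sqrt\lambda\to0$. The $\nu$-mass tends to $1/p$, so the contribution is $(1+o(1))(1-p)^k$.
- On $[4T,\infty)$ we again have $\varphi^k=O((1-p)^k)$, and the $\nu$-mass tends to $0$. ∎

### B.5 Proof of Theorem 3.3

Suppose the theorem fails. Then there is a sequence of pairs $(\beta,k)$ with $\beta\to\infty$ and $\mathcal L_{\rm sup}(f_{k+1})\ge\mathcal L_{\rm sup}(f_k)$. After passing to a subsequence, either $k$ is constant or $k\to\infty$.

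**Case 1: $k$ is constant.** Interpolate by setting $a_c(s)=a_c+s(1-\rho_c)^k$ for $s\in[0,1]$. Then $\frac d{ds}\log\overline W=\Delta[\delta]$, where

$$\delta_c=\frac{(1-\rho_c)^k}{a_c(s)}=\Big(s+\sum_{i=1}^k(1-\rho_c)^{-i}\Big)^{-1}.$$

This sequence is non-decreasing in $c$ and non-constant. By (8) and Lemma B.3, $G(a(1))<G(a(0))$. This contradicts (2).

**Case 2: $k\to\infty$.** Now $a_c\to1/\rho_c$, and we use these limiting values to define $Q$ and $\Delta[\cdot]$. By Lemma B.2,

$$K_{cj}=(1+o(1))\frac{\gamma_0\lambda}{\rho_c+\rho_j}$$

for a constant $\gamma_0>0$. Put $\epsilon=(1-\rho_{\min})^k+\lambda/k^2$, which tends to zero. By Lemma B.4, the array $\Delta$ of Lemma B.2 satisfies

$$\Delta=(1-\rho_{\min})^k\,\Delta[\delta']+\frac{\gamma_0\lambda}{k^2}\big(\Delta[\delta'']+\Delta^*\big)+o(\epsilon),$$

where

$$\delta'_c=\rho_{\min}\mathbf 1[\rho_c=\rho_{\min}],\qquad 
\delta''_c=\frac1{\rho_c^2}\Big(\sum_{j=1}^C\frac{\rho_j}{\rho_c+\rho_j}-\frac12\Big),\qquad 
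\Delta^*_{cj}=\frac1{\rho_c\rho_j}-\frac2{(\rho_c+\rho_j)^2}.$$

Both $\delta'$ and $\delta''$ are non-decreasing and non-constant. Lemma B.3 gives $Q(\Delta[\delta'])>0$ and $Q(\Delta[\delta''])>0$.

The function $1/(xy)-2/(x+y)^2$ decreases in each variable, because $(x+y)^3>4x^2y$. So the row sums $\sum_{c\ne j}\Delta^*_{cj}$ are non-decreasing in $j$. Chebyshev's inequality then gives $Q(\Delta^*)\ge0$.

Thus $Q(\Delta)\ge c_0\epsilon$ eventually, for a constant $c_0>0$. Lemmas B.1 and B.2 and the mean value theorem give

$$\log\frac{\mathcal L_{\rm sup}(f_{k+1})}{\mathcal L_{\rm sup}(f_k)}=-\frac{Q(\Delta)}{C-1}+o(\epsilon)<0,$$

a contradiction. ∎

## C Proof of the Uniform Bound

Assumption 3.1 holds throughout this appendix. In particular $1-6\theta\ge0.89$. Put $\Lambda=\log(\rho_1/\rho_C)$ and $U_k=\sum_c\Gamma v_c/q_c$.

### C.1 Both losses are controlled by $U_k$

**Lemma C.1.** *We have $U_k/9\le\mathcal L_{\rm mean}(f_k)\le2U_k$ and $\mathcal L_{\rm sup}(f_k)\ge U_k/(8+16\Lambda)$.*

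*Proof.* Let $T=\sum_{c<j}(\rho_c+\rho_j)K_{cj}$. Theorem 3.2 gives $T/(1+3\theta)\le\mathcal L_{\rm mean}\le T$. For $c<j$ we have $(\rho_c+\rho_j)q_j\le\overline W_{cj}\le2\rho_cq_j$, and therefore

$$\frac14\Big(\frac1{q_c}+\frac1{q_j}\Big)\le\frac{\rho_c+\rho_j}{W_{cj}}\le\frac2{q_j}.$$

Multiply by $\Gamma v_cv_j$, sum, and use $v_c\le\frac12$. This gives $U_k/8\le T\le2U_k$, and the first claim follows.

For the second claim, fix any admissible classifier and let $y_{cj}=e^{\beta u_c^\top(w_j-w_c)}$. Since $u_c^\top w_c\le1$ and $\sum_cv_cu_c=0$,

$$\sum_{c\ne j}v_c\log\frac{y_{cj}}{K_{cj}}\ge\beta\sum_{c\ne j}v_cu_c^\top(w_j-u_j)=\beta v_j(1-u_j^\top w_j)\ge0.\tag{9}$$

Define

$$\omega_j=\prod_{c\ne j}\Big(\frac{\rho_cK_{cj}}{v_c}\Big)^{v_c/(1-v_j)},\qquad P_{cj}=\frac{v_c\omega_j}{\rho_c},\qquad P_c=\sum_{j\ne c}P_{cj}.$$

By Theorem 3.2,

$$\frac{\Gamma v_j}{q_j(1+a_c/a_j)}\le\frac{\rho_cK_{cj}}{v_c}\le\frac{2\Gamma v_j}{q_j}.\tag{10}$$

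Hence $P_c\le2\Gamma v_c/(\rho_cq_C)\le8\theta<\frac12$. Jensen's inequality gives

$$\log\Big(1+\sum_{j\ne c}y_{cj}\Big)\ge\sum_{j\ne c}P_{cj}\log\frac{y_{cj}}{P_{cj}}+(1-P_c)\log\frac1{1-P_c}.$$

The last term is at least $P_c/2$. Multiply by $\rho_c$ and sum over $c$. The first terms have a nonnegative total, by (9) and the definition of $\omega_j$. So

$$\mathcal L_{\rm sup}\ge\frac12\sum_j(1-v_j)\omega_j\ge\frac14\sum_j\omega_j.$$

We have $a_c/a_j\le1$ for $c<j$, and $a_c/a_j\le e^\Lambda$ for $c>j$. With $V_j=\sum_{c>j}v_c$, inequality (10) gives $\omega_j\ge\frac{\Gamma v_j}{2q_j}e^{-2\Lambda V_j}$. Both $1/q_j$ and $e^{-2\Lambda V_j}$ are non-decreasing in $j$. Chebyshev's inequality with weights $v_j$ yields

$$\sum_j\omega_j\ge\frac{U_k}2\sum_jv_je^{-2\Lambda V_j}\ge\frac{U_k}2\int_0^1e^{-2\Lambda s}\,ds\ge\frac{U_k}{2(1+2\Lambda)}.\qquad∎$$

### C.2 A reference problem

For real $\kappa=\log k\ge0$, define

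$$\eta_c=\min\{\kappa,\log(1/\rho_c)\},\qquad \hat q_c=\rho_ce^{\eta_c},\qquad \hat W_{cj}=\rho_c\rho_je^{\max(\eta_c,\eta_j)}.$$

For integer $k$ we have $(1-1/e)\hat q_c\le q_c\le\hat q_c$. So the weights at $f_k$ satisfy

$$\tfrac12\le W_{cj}/\hat W_{cj}\le2.\tag{11}$$

Let $\hat Z$ be the unique minimizer of $\sum_{c<j}\hat W_{cj}K_{cj}$ over correlation matrices, with dual matrix $\hat M$. By (3),

$$e_c:=\log\frac{\rho_c\hat q_c}{\hat M_{cc}}\ge\log\frac1\theta\ge4.$$

Let $R_{cj}=\min(\kappa-\eta_c,\kappa-\eta_j)$. This is the Gram matrix of the indicators of the intervals $[\eta_c,\kappa]$, so $R\succeq0$. For all $c,j$,

$$\beta\hat Z_{cj}=\log\hat M_{cj}+\beta-\kappa-\log(\rho_c\rho_j)+R_{cj}+e_c\mathbf 1[c=j].$$

Lemma A.2 gives $\hat M=\hat\Gamma\hat v\hat v^\top$ and $\hat Z\hat v=0$. Consequently, whenever $\sum_cy_c=0$,

$$\beta(\hat Zy)_c=(Ry)_c+e_cy_c+{\rm const},\tag{12}$$

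where the constant does not depend on $c$.

**Lemma C.2** (Maximum Principle).

*(a) If $\sum_cy_c=0$, then $Ry$ attains its maximum at an index with $y_c\ge0$, and its minimum at an index with $y_c\le0$.*

*(b) For any $y$, if the minimum of $Ry$ is negative, it is attained at an index with $y_c\le0$.*

*Proof.* The piecewise linear function $t\mapsto\sum_jy_j(\kappa-\max(t,\eta_j))$ equals $(Ry)_c$ at $t=\eta_c$. At a node $t$, its slope drops by $\sum_{j:\eta_j=t}y_j$. This sum is nonnegative at a local maximum and nonpositive at a local minimum.

The function is constant to the left of $\eta_1$. In case (a) it is also constant to the right of $\eta_C$, so its extrema over the nodes are global extrema. In case (b) we use that it vanishes at $\kappa$, so a negative minimum over the nodes is a local minimum. ∎

**Lemma C.3.** *For every integer $k$ and every $c$, we have $\frac1{32}\le\Gamma v_c/(\hat\Gamma\hat v_c)\le32$.*

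*Proof.* By Lemma A.1, $Z$ also minimizes $\sum_{c\ne j}W_{cj}K_{cj}$ when the weights $W$ are held fixed. The minimum value is $\Gamma(1-\|v\|^2)$, and $\|v\|^2\le\frac12$. The same holds in the reference problem. By (11), $g=\log(\Gamma/\hat\Gamma)$ therefore satisfies $|g|\le2\log2$.

Put $x_c=\log(v_c/\hat v_c)$, $y=v-\hat v$ and $\Delta_{cj}=\log(W_{cj}/\hat W_{cj})$. Off the diagonal,

$$\beta(Z-\hat Z)_{cj}=g+x_c+x_j-\Delta_{cj}.$$

Insert this and (12) into $\hat Zy+(Z-\hat Z)v=0$. We obtain

$$(Ry)_c+n_c={\rm const}+v_cg+\sum_{j\ne c}v_j\Delta_{cj},\qquad n_c:=(1-2v_c)x_c+e_cy_c.$$

If $g\ge0$, the non-constant part of the right side lies in $[-\log2,\frac32\log2]$. If $g<0$, it lies in the reflected interval. So all the right sides lie in one interval of length $\frac52\log2<\frac74$.

The number $n_c$ has the sign of $y_c$. By Lemma C.2(a), every $(Ry)_c$ lies in the same interval. Hence $|n_c|<\frac74$.

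On the other hand, $y_c=v_c(1-e^{-x_c})$ and $e_c\ge4$ give

$$|n_c|\ge\min\{|x_c|,\ 2|1-e^{-x_c}|\}.$$

This forces $|x_c|\le\log8$. Thus $|g+x_c|\le\log32$. ∎

### C.3 Exact monotonicity in the reference problem

**Lemma C.4.** *For each $c$, the quantity $\hat\Gamma\hat v_c/\hat q_c$ is non-increasing in $\kappa$ on $[0,\log(1/\rho_c)]$.*

*Proof.* We drop the hats. The relation $Zv=0$ reads

$$\sum_{j\ne c}v_j\log\frac{\Gamma v_cv_j}{W_{cj}}=-\beta\quad\text{for all }c,\qquad\sum_cv_c=1.\tag{13}$$

*Step 1: the sequences $v_c$ and $(e_c-2)v_c$ are non-increasing.* Suppose $v_c<v_{c+1}$. Since $W_{cj}\ge W_{c+1,j}$, we get $K_{cj}<K_{c+1,j}$ for all $j\notin\{c,c+1\}$. Also $(v_{c+1}-v_c)\log K_{c,c+1}\le0$. So the left side of (13) is strictly smaller for $c$ than for $c+1$, a contradiction.

The function $t\mapsto t\big(\log\frac{\rho_cq_c}{\Gamma t^2}-2\big)$ has derivative at least $e_c-4\ge0$ on $(0,v_c]$. Since $\rho_cq_c$ is non-increasing, the second claim follows.

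*Step 2: linearization.* The solution $(\Gamma,v)$ is continuous in $\kappa$, because the minimizer is unique and determines it. It thus suffices to consider $\kappa$ different from all the values $\log(1/\rho_j)$.

Let $L=\{c:\eta_c=\kappa\}$, which we may assume is nonempty. Its complement $H$ is an initial segment, and the rows of $R$ indexed by $L$ vanish. The derivative $\delta_{cj}$ of $\log W_{cj}$ is $0$ if $c,j\in H$ and $1$ otherwise. Set

$$D_c=e_c-2+\frac1{v_c}\ge4,\qquad \Omega={\rm diag}(D)+R\succ0,\qquad \psi_c(g)=\sum_{j\ne c}v_j(\delta_{cj}-g).$$

Linearize (13), writing $y$ for the change in $v$ and $g$ for the change in $\log\Gamma$. This gives

$$\beta(Zy)_c+(1/v_c-2)y_c=\psi_c(g),\qquad\sum_cy_c=0.$$

Using (12), and separately pairing with $v$, we get for some scalar $b$

$$\Omega y=b\mathbf 1+\psi(g),\qquad\mathbf 1^\top y=0,\tag{14}$$

$$v^\top\psi(g)+2v^\top y=0.\tag{15}$$

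For each real $g$, the system (14) has a unique solution $(y(g),b(g))$, which is affine in $g$. Let $F(g)$ be the left side of (15) at this solution.

Differentiating (14) in $g$ and pairing with $y'$ gives $v^\top y'=y'^\top\Omega y'\ge4\|y'\|^2$. Hence $v^\top y'\le\|v\|^2/4$, and

$$F'\le-1+\tfrac32\|v\|^2<0.$$

So the linearization is nonsingular. The implicit function theorem shows that $(\Gamma,v)$ is differentiable in $\kappa$. The true derivative $g_*$ of $\log\Gamma$ is the zero of $F$.

Let $z=\Omega^{-1}\mathbf 1$. Subtracting consecutive rows of $\Omega z=\mathbf 1$ gives

$$D_{c+1}z_{c+1}-D_cz_c=(\eta_{c+1}-\eta_c)\sum_{j\le c}z_j.$$

So all entries of $z$ have the same sign. They are positive because $\mathbf 1^\top z>0$. It follows that $b(g)=-z^\top\psi(g)/\mathbf 1^\top z$ is strictly increasing. Since $\psi(1)\le0$, its zero $g_0$ satisfies $g_0\le1$.

*Step 3: the signs of $\psi$.* Define $\bar g\in(0,1]$ by $v^\top\psi(\bar g)=0$. We claim that for $g\in[\bar g,1]$,

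$$\psi_c(g)\ge0\ \text{ on }L,\qquad\psi_c(g)\le0\ \text{ on }H.\tag{16}$$

On $L$, we have $\psi_c=(1-v_c)(1-g)$. Now take $c\in H$, and let $V_H$ and $V_L$ be the $v$-masses of $H$ and $L$. Then $\psi_c=(1-g)V_L-g(V_H-v_c)$.

Under the weights $v_iv_j$, ordered pairs of distinct indices in $H$ have mass at most $V_H^2-v_c^2\le2V_H(V_H-v_c)$. The remaining pairs have mass at least $2V_HV_L$. The ratio of these two masses is $(1-\bar g)/\bar g$, which is therefore at most $(V_H-v_c)/V_L$. This proves (16).

*Step 4: a test vector.* For $\mu\in\{0,2\}$, let

$$m=\max_{c\in L}(D_c+\mu)v_c>1,\qquad r=\Omega^{-1}(m\mathbf 1-\mu v).$$

All entries of $\Omega r$ are positive. Hence $\mathbf 1^\top r=z^\top\Omega r>0$, and Lemma C.2(b) gives $Rr\ge0$. Also

$$D_c(v_c-r_c)=(D_c+\mu)v_c-m+(Rr)_c.$$

By Step 1, this is nonnegative on $H$. It is nonpositive on $L$. By (16), $(v-r)^\top\psi(g)\le0$ for $g\in[\bar g,1]$. Pairing (14) with $r$ now gives, for these $g$,

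$$v^\top\psi(g)+\mu\,v^\top y(g)=(v-r)^\top\psi(g)-b(g)\mathbf 1^\top r\le-b(g)\mathbf 1^\top r.\tag{17}$$

Taking $\mu=0$ and $g=\bar g$ in (17) gives $b(\bar g)\le0$. So $g_0\in[\bar g,1]$. Taking $\mu=2$ and $g=g_0$ then gives $F(g_0)\le0$. Therefore $g_*\le g_0\le1$ and $b(g_*)\le0$.

For $c\in L$, equation (14) now gives $D_cy_c\le1-g_*$. Since $D_cv_c\ge1$, we conclude that

$$\frac d{d\kappa}\log\frac{\Gamma v_c}{q_c}=g_*+\frac{y_c}{v_c}-1\le0.\qquad∎$$

### C.4 Proof of Theorem 3.4

Let $\hat U_k=\sum_c\hat\Gamma\hat v_c/\hat q_c$, and use primes for the quantities at $k'$. Split $\hat U_{k'}$ according to whether $k'\rho_c\ge1$. The terms with $k'\rho_c\ge1$ total at most $\hat\Gamma'$. By Lemma C.4, the others total at most $\hat U_k$.

For $c<j$ we have $\hat W'_{cj}/\hat W_{cj}=\hat q'_j/\hat q_j\le1/\hat q_j$. Using $\hat Z$ as a competitor in the problem at $k'$,

$$\hat\Gamma'\le4\sum_{c<j}\hat W'_{cj}\hat K'_{cj}\le4\sum_{c<j}\hat W'_{cj}\hat K_{cj}\le4\sum_{c<j}\frac{\hat\Gamma\hat v_c\hat v_j}{\hat q_j}\le4\hat U_k.$$

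So $\hat U_{k'}\le5\hat U_k$. By Lemma C.3,

$$U_{k'}\le64\,\hat U_{k'}\le320\,\hat U_k\le10240\,U_k.$$

Lemma C.1 and $\mathcal L_{\rm sup}\le\mathcal L_{\rm mean}$ give both inequalities with $A=4\cdot10^5$. ∎

## D Proof of the Collision-Free Results

**Part 1 of Theorem 4.1.** The weights are now

$$W_{cj}=\rho_c\rho_j\Big(\frac{h_{cj}}{1-\rho_c}+\frac{h_{jc}}{1-\rho_j}\Big),$$

where $h_{cj}\in[\frac12,k]$ is given by (1) with collision-free negatives. For fixed $k$, the first paragraph of the proof of Lemma B.2 shows that $X$ is bounded. Hence $h_{cj}\to k$.

Since $M\ne0$, $MZ=0$ and $Z\to Z^\circ$, the kernel of $Z$ is one-dimensional. So $M=\Gamma vv^\top$ with $v\to\mathbf 1/C$. The argument using (7) applies with $a_c=k/(1-\rho_c)$, and Lemma B.1 shows that the limit is $G(a)$. The function $G$ is invariant under scaling of $a$, so the limit does not depend on $k$. ∎

**Part 2.** Let $m_c=\max_{j\ne c}Z_{cj}$ and $K_c^*=e^{-\beta(1-m_c)}$. Since $kK_c^*\ge1$, the expected loss of an anchor of class $c$ is at most $\log(2kK_c^*)$.

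Let $N\sim{\rm Bin}(k,p)$, with $p\ge\rho_{\min}$, count the negatives from a class attaining $m_c$. The same expected loss is at least

$$\log K_c^*+\mathbb E\log(1+N)\ge\log K_c^*-\log\mathbb E\frac1{1+N}\ge\log(k\rho_{\min}K_c^*).$$

So, uniformly in $Z$ and in $k\ge e^{2\beta}$, the objective equals

$$\log k-\beta+\beta\sum_c\rho_cm_c+O(1).$$

Its minimizer therefore minimizes $\sum_c\rho_cm_c$ up to an error $O(1/\beta)$.

Now fix a unit vector $e$. Take $u_1=-e$ and $u_c=\alpha e+\sqrt{1-\alpha^2}\,s_c$ for $c\ge2$, where the $s_c$ are unit vectors forming a regular simplex in $e^\perp$. At $\alpha=1/(C-1)$ the Gram matrix is $Z^\circ$. For $\alpha\ge1/(C-1)$,

$$\sum_c\rho_cm_c=-\rho_1\alpha+(1-\rho_1)\frac{(C-1)\alpha^2-1}{C-2}.$$

The right derivative at $\alpha=1/(C-1)$ is $(2-C\rho_1)/(C-2)<0$. Thus $Z^\circ$ does not minimize $\sum_c\rho_cm_c$. For large $\beta$, the Gram matrix of $\tilde f_k$ therefore lies in a fixed compact set that excludes $Z^\circ$.

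For any classifier, with $\bar u=\frac1C\sum_cu_c$,

$$\min_{c\ne j}u_c^\top(w_c-w_j)\le{\rm av}\ u_c^\top(w_c-w_j)=\frac1{C-1}\sum_c(u_c-\bar u)^\top w_c\le\frac C{C-1}\sqrt{1-\|\bar u\|^2}.$$

The minimum can equal $C/(C-1)$ only if $\bar u=0$, $w_c=u_c$ for all $c$, and all margins are equal. These conditions force $Z=Z^\circ$.

By compactness, there is $\gamma\in(0,\frac12)$ such that every classifier on $\tilde f_k$ has some margin at most $C/(C-1)-2\gamma$. Hence

$$\mathcal L_{\rm sup}(\tilde f_k)\ge\tfrac12\rho_{\min}\lambda e^{2\gamma\beta}.$$

By Part 1, $\mathcal L_{\rm sup}(\tilde f_1)=O(\lambda)$, and the claim follows. ∎

**Part 3.** Let $n=C-1$. We verify the condition of Lemma A.1 at the configuration $u_1=-e$, $u_2=\dots=u_C=e$. By symmetry, $M_{1c}=g_1$ and $M_{cj}=g_2$ for distinct $c,j\ge2$.

Anchors of class $1$ put total softmax weight $ke^{-2\beta}/(1+ke^{-2\beta})\ge\frac12$ on their negatives. So $g_1\ge0.45/n$. An anchor of a rare class puts expected weight at most $1/(n-1)$ on each other rare class. So $g_2\le0.2/(n(n-1))$. As $n\ge2$, we get $g_1\ge ng_2$.

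Choose the diagonal of $M$ so that

$$y^\top My=g_1\sum_{c\ge2}(y_1+y_c)^2-g_2\sum_{2\le c<j}(y_c-y_j)^2.$$

The second sum is at most $n$ times the first, so $M\succeq0$. The form vanishes at $(-1,1,\dots,1)$, which spans the range of $Z$. Hence $MZ=0$, and $Z$ is the unique optimal Gram matrix.

The $n$ rare classes share one feature vector, so their average cross-entropy under any classifier is at least $\log n$. Their total probability is $0.1$, which gives the stated bound. ∎
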